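# Phase retrieval via randomized block Kaczmarz with heavy ball momentum: the law of the global phase and the limit of tail averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what randomized block Kaczmarz with heavy ball momentum (RBK-HB) does with the global phase of the signal. For a nondegenerate system with small noise $\sigma$, a nearby start and parameters in an explicit stable range, the iterates circle the set of solutions at angular velocity $\omega\sigma^2$, over a time horizon containing many turns. We compute $\omega$ and show that it is nonzero for almost all data once $m\ge 2n$. For Gaussian measurements with $m/n\to\delta>2$, we find the limit law of $\omega$. At a fixed effective step size, blocks and momentum change this law only when the block size reaches order $\sqrt n$. They then slow the rotation and reverse it with an explicit probability. Within the same horizon, the rotation limits long tail averages to accuracy of exact order $\sigma^{8/5}$ relative to the least-squares solution. A phase-aligned average attains $O(\sigma^2)$.

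**Keywords:** Phase retrieval; randomized block Kaczmarz; heavy ball momentum; geometric phase; tail averaging.

## 1. Introduction

Phase retrieval seeks $x\in\mathbb C^n$ from the intensities
$$y_i=|a_i^*x|^2,\qquad i=1,\dots,m.$$
Every point of the circle $\{e^{\mathrm i\theta}x\}$ gives the same data, so errors are usually measured by $\operatorname{dist}(z,x)=\min_\theta\|z-e^{\mathrm i\theta}x\|$.

Wei [1] adapted the Kaczmarz method to this problem. Local linear convergence was proved for real signals in [2] and for complex signals in [3,4]. Duan, Zhang, Zhang and Wang [5] added block averaging and heavy ball momentum, obtaining RBK-HB. Their theorem bounds $\|x_k-x\|$, while their experiments, including those with noise, report $\operatorname{dist}(x_k,x)$. The two differ by the global phase. What does RBK-HB do with this phase, and how do the block size and the momentum affect it?

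The answer matters for noisy data. For inconsistent linear systems, the tail average of randomized Kaczmarz converges to the least-squares solution with no error floor [6]. Such an average is not insensitive to the phases of the iterates.

We prove the following, under the nondegeneracy and stability conditions of Section 2.

- For small noise $\sigma$ and a nearby start, the phase advances by $\omega\sigma^2$ per iteration over many turns (Theorem 1). The coefficient $\omega$ is zero for $m=2n-1$ and almost always nonzero for $m\ge2n$ (Theorem 2).
- For Gaussian data with $m/n\to\delta>2$ and block size $\eta=O(\sqrt n)$, the quantity $n^2\omega/\eta$ has an explicit normal limit, jointly over parameter choices (Theorem 3).
- If $\omega\ne0$, then within the horizon of Theorem 1 the best long averaging window has length of order $\sigma^{-6/5}$ and error of order $\sigma^{8/5}$ (Theorem 4).

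The closest earlier work is that of Li, Wang and Arora [7]. They describe the drift of SGD along a manifold of minimizers as the step size tends to zero, and give a constructed example that rotates forever. See also [8]. In our setting the step size is fixed, momentum is present, and the rotation arises from generic measurements. This regime contains the reversal effect of Theorem 3.

Some ingredients are known. Lemma 2 is a discrete Noether identity (see [9,10]), and it makes $\theta_k$ a geometric phase in the sense of Pancharatnam [11]. Moment analyses of stochastic heavy ball for linear problems appear in [12–14]. In particular, [14] shows that fixed momentum acts in high dimension as a change of step size.

Our noise limits are taken for fixed data, and Theorem 3 concerns the resulting coefficient $\omega$. We make no claim about $n\to\infty$ or $k\to\infty$ at a fixed positive noise level.

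## 2. Randomized block Kaczmarz with heavy ball momentum and its angular velocity

Let $n\ge2$ and $\|x\|=1$. We use the noise model of [5],
$$\sqrt{y_i}=|a_i^*x+\sigma\varepsilon_i|,$$
where $\varepsilon\in\mathbb C^m$ is fixed throughout the run. Write $\operatorname{ph}(t)=t/|t|$ and $\operatorname{ph}(0)=0$.

**Algorithm 1** RBK-HB with plain and aligned averages

**Input:** $x_{-1}=x_0$, $\eta$, $\alpha$, $\beta$, $K$

**For** $k=0,\dots,K-1$ **do:** draw a list $\gamma_k$ of $\eta$ independent uniform indices, and set
$$x_{k+1}=x_k-\frac\alpha\eta\sum_{i\in\gamma_k}\frac{a_i^*x_k-\sqrt{y_i}\operatorname{ph}(a_i^*x_k)}{\|a_i\|^2}\,a_i+\beta(x_k-x_{k-1}).\tag{1}$$

**Output:** $x_K$, $\quad\bar x_K=\frac1K\sum_{k<K}x_k$, $\quad\tilde x_K=\frac1K\sum_{k<K}\overline{\operatorname{ph}(x_0^*x_k)}\,x_k$.

We assume
$$0<\alpha<2,\qquad 0\le\beta<1,\qquad h:=\frac{\alpha}{\eta(1-\beta)}<2,\tag{2}$$
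and call $h$ the effective step size. For $\alpha=1$ the last condition is $\beta<1-1/(2\eta)$. It includes the successful choice $(\eta,\beta)=(8,0.9)$ of [5] and excludes the failing choice $(1,0.5)$.

Let $V=\{v:\operatorname{Im}x^*v=0\}$. This is a real space of dimension $N=2n-1$, with inner product $u^{\mathsf T}v:=\operatorname{Re}u^*v$. All matrices acting on $V$ are real. Put
$$u_i=\operatorname{ph}(a_i^*x)\frac{a_i}{\|a_i\|}\in V,\qquad \xi_i=\frac{\operatorname{Re}\big(\overline{\operatorname{ph}(a_i^*x)}\,\varepsilon_i\big)}{\|a_i\|}.$$
Our nondegeneracy condition is
$$a_i^*x\ne0\ \text{ for all } i,\qquad u_1,\dots,u_m\ \text{ span } V.\tag{3}$$
It holds for almost all measurement vectors when $m\ge2n-1$. We do not use the convexity hypothesis of [5], which cannot hold on a full ball around $x$ because the whole circle consists of minimizers.

Let $U$ have rows $u_i^{\mathsf T}$. Let $H=U^{\mathsf T}U/m$ have eigenvalues $\lambda_j\in(0,1]$ and orthonormal eigenvectors $v_j$. Matrix entries on $V$ refer to this basis, and $u_{ij}=u_i^{\mathsf T}v_j$. Let $e_*$ minimize $\|Ue-\xi\|$, and put $r=\xi-Ue_*$, so that $U^{\mathsf T}r=0$. Define
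$$D(\lambda,\mu)=\frac{\lambda+\mu}{h}+c\lambda\mu+b(\lambda-\mu)^2,\qquad c=1-\frac{\alpha}{h(1+\beta)},\quad b=\frac{\eta\beta}{1-\beta^2},$$
and $D_{jl}=D(\lambda_j,\lambda_l)$. For $\nu\in\mathbb R^m$ set
$$S[\nu]=\frac1m\sum_i\nu_iu_iu_i^{\mathsf T},\qquad C[\nu]_{jl}=\frac{S[\nu]_{jl}}{D_{jl}},\qquad (T\nu)_i=u_i^{\mathsf T}C[\nu]u_i .$$
The symbol $\circ$ denotes the entrywise product. Lemma 1 shows that $I-T$ is invertible. We define
$$q=(I-T)^{-1}(r\circ r),\qquad C=C[q],\qquad \omega=\frac{\eta h}{2}\sum_{j,l}(\lambda_l-\lambda_j)\,C_{jl}\operatorname{Im}(v_j^*v_l).\tag{4}$$

Finally, write $x_k=e^{\mathrm i\theta_k}(x+e_k)$, where $e_k\in V$, $\|e_k\|=\operatorname{dist}(x_k,x)$ and $\theta_{k+1}-\theta_k\in(-\pi,\pi]$.

## 3. Main Rotation Result

In this section, constants may depend on the data and on $\alpha,\beta,\eta$, but not on $\sigma$, $x_0$, $k$ or $K$.

**Theorem 1** Assume (2) and (3), and let $d=\operatorname{dist}(x_0,x)$. There are $p\in(2,3]$ and $c_0>0$ with the following property. For $0\le d,\sigma\le c_0$ and $K\ge1$, there is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\lesssim d^p+K\sigma^p$ such that
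$$\mathbb E\Big[1_{\mathcal E}\max_{k\le K}\|e_k\|\Big]\lesssim d+\sigma K^{1/p},$$
$$\mathbb E\Big[1_{\mathcal E}\max_{k\le K}|\theta_k-\theta_0-\omega\sigma^2k|\Big]\lesssim d^2+\sigma^2K^{2/p}+\sigma^{1+p/2}K .$$
In particular, if $d\to0$, $\sigma\to0$ and $\sigma^{1+p/2}K\to0$, then
$$\max_{k\le K}\big\|x_k-e^{\mathrm i(\theta_0+\omega\sigma^2k)}x\big\|\to0\quad\text{in probability.}$$

Since $1+p/2>2$, this covers an unbounded number of turns whenever $\omega\neq0$.

**Theorem 2** Fix $x$ and parameters satisfying (2). If $m=2n-1$ and (3) holds, then $\omega=0$. If $m\ge2n$, then $\omega\ne0$ for Lebesgue almost every $(a_1,\dots,a_m,\varepsilon)$.

We begin with three lemmas.

**Lemma 1** Let $g(\lambda)=(2/h+c\lambda)^{-1}$ and $g_*=\max_jg(\lambda_j)$. Then $D_{jl}>0$ and $0<g_*<1$. The matrix $T$ is symmetric with nonnegative entries, and $(T\mathbf 1)_i=u_i^{\mathsf T}g(H)u_i$. Its norms on $\ell^2$ and $\ell^\infty$ are at most $g_*$. Moreover $q\ge r\circ r$ entrywise, and $0\preceq C\preceq\|q\|_\infty\, g(H)$.

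***Proof 3.1.*** By (2), the affine function $2/h+c\lambda$ exceeds $1$ at $\lambda=0$ and at $\lambda=1$. Hence $0<g<1$ on $[0,1]$. Together with $\lambda\mu\le(\lambda+\mu)/2$, this also gives $D>0$ on $(0,1]^2$.

Write $D(\lambda,\mu)=D_0(\lambda)+D_0(\mu)-b_0\lambda\mu$, where $D_0(\lambda)=\lambda/h+b\lambda^2$ and $b_0=\eta\frac{1+\beta^2}{1-\beta^2}-1\ge0$. Then
$$\frac1{D(\lambda,\mu)}=\int_0^\infty e^{-tD_0(\lambda)}e^{-tD_0(\mu)}\sum_{k\ge0}\frac{(tb_0\lambda\mu)^k}{k!}\,dt,$$
so the matrix $(1/D_{jl})$ is positive semidefinite. It follows that
$$T_{ii'}=\frac1m\sum_{j,l}\frac{(u_{ij}u_{i'j})(u_{il}u_{i'l})}{D_{jl}}\ge0 .$$
By the Schur product theorem, it also follows that $C[\nu]\succeq0$ whenever $\nu\ge0$. Since $S[\mathbf 1]=H$, we have $C[\mathbf 1]=g(H)$. This gives the row sums of $T$ and the norm bounds. The last claims follow from $q=\sum_kT^k(r\circ r)$. ∎

**Lemma 2** For all $k$, $\operatorname{Im}(x_k^*x_{k+1})=0$.

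***Proof 3.2.*** Multiply (1) by $x_k^*$. Every term of the sum becomes real, so $\operatorname{Im}(x_k^*x_{k+1})=\beta\operatorname{Im}(x_{k-1}^*x_k)$. The initial value is zero. ∎

Next consider the linear iteration on $V$ driven by the same blocks:
$$z_{k+1}=z_k-\frac\alpha\eta\sum_{i\in\gamma_k}(u_i^{\mathsf T}z_k-\xi_i)u_i+\beta(z_k-z_{k-1}),\qquad z_{-1}=z_0=0 .$$
With $Z_k=(z_k,z_{k-1})$, it reads $Z_{k+1}=M_kZ_k+B_k$. The pairs $(M_k,B_k)$ are i.i.d. and take finitely many values.

**Lemma 3** There are $p\in(2,3]$ and $\rho\in(0,1)$ such that the following hold.

(a) $(\mathbb E\|M_{k-1}\cdots M_0\|^p)^{1/p}\lesssim\rho^k$. In particular, $Z_k$ is bounded in $L^p$.

(b) In the stationary law, $z_k$ has mean $e_*$ and covariance $C$, and $\mathbb E\operatorname{Im}(z_k^*z_{k+1})=-\omega$.

(c) If $Q$ is a polynomial of degree at most two with stationary mean zero, then
$$\mathbb E\max_{k\le K}\Big|\sum_{j=1}^kQ(Z_j)\Big|\lesssim K^{2/p}.$$

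(d) $G_K:=K^{-1/2}\sum_{k<K}(z_k-e_*)$ converges in law to a centered Gaussian vector $G\in V$. Its covariance is nonzero if $r\ne0$.

***Proof 3.3.*** Put $w_k=z_k-e_*$ and $L=(1+\beta)I-\alpha H$, with eigenvalues $\ell_j=1+\beta-\alpha\lambda_j$. Then
$$w_{k+1}=Lw_k-\beta w_{k-1}+\zeta_k,\tag{5}$$
where $\zeta_k$ is a martingale difference with conditional covariance
$$\frac{\alpha^2}\eta\Big[\frac1m\sum_i(u_i^{\mathsf T}w_k-r_i)^2u_iu_i^{\mathsf T}-Hw_kw_k^{\mathsf T}H\Big].\tag{6}$$

Let $\mathcal AX=\mathbb E[M_0XM_0^{\mathsf T}]$. For a symmetric matrix $P$ on $V$, define
$$X(P)=\begin{pmatrix}P&P'\\P'^{\mathsf T}&P\end{pmatrix},\qquad P'_{jl}=\frac{\ell_j-\beta\ell_l}{1-\beta^2}P_{jl}.$$
Then $P'=LP-\beta P'^{\mathsf T}$, so $X(P)$ and $\mathcal AX(P)$ differ only in the upper left block. Direct expansion gives
$$1-\beta^2-\ell_j\ell_l+\beta\,\frac{\ell_j^2+\ell_l^2-2\beta\ell_j\ell_l}{1-\beta^2}=\frac{\alpha^2}{\eta}(D_{jl}-\lambda_j\lambda_l).$$
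Combining this with (6) at $r=0$, we obtain
$$X(P)-\mathcal AX(P)=\frac{\alpha^2}\eta\Big((D_{jl}P_{jl})_{j,l}-S\big[(u_i^{\mathsf T}Pu_i)_i\big]\Big)\oplus0 .\tag{7}$$

(a) Take $P=g(H)$. Then $X(P)\succeq0$ because $|\ell_j|<1+\beta$. The right side of (7) is at least $\frac{\alpha^2}{\eta}(1-g_*)H\oplus0$. Since $\mathcal A$ preserves the semidefinite order, $\sum_k\mathcal A^k(I\oplus0)$ converges.

The lower right block of $\mathcal A(I\oplus0)$ is $I$, so $(I\oplus0)+\mathcal A(I\oplus0)$ is positive definite. Therefore $\mathcal A^kI\to0$. Choose $k_0$ with $\mathbb E\|M_{k_0-1}\cdots M_0\|^2<1$. By continuity, the same inequality holds with some exponent $p\in(2,3]$. Independence and submultiplicativity now give (a).

(b) By (a), there is a unique stationary law, and it has a finite $p$-th moment. Taking means in (5) gives $\mathbb Ew_k=0$ under this law. The second moment of $(w_k,w_{k-1})$ is the unique solution of
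$$X=\mathcal AX+\frac{\alpha^2}\eta S[r\circ r]\oplus0 .\tag{8}$$
By (7) and $q=r\circ r+Tq$, this solution is $X(C)$. Since $C'_{jl}-C'_{lj}=\eta h(\lambda_l-\lambda_j)C_{jl}$, we get
$$\mathbb E\operatorname{Im}(z_k^*z_{k+1})=\mathbb E\operatorname{Im}(w_k^*w_{k+1})=-\sum_{j,l}C'_{jl}\operatorname{Im}(v_j^*v_l)=-\omega .$$

(c) Let $\mathcal P$ be the transition operator of $Z_k$. Coupling with a stationary copy gives $|\mathcal P^kQ(Z)|\lesssim\rho^k(1+\|Z\|^2)$. Thus $\hat Q=\sum_{k\ge0}\mathcal P^kQ$ has at most quadratic growth, and
$$\sum_{j=1}^kQ(Z_j)=\sum_{j=1}^k\big(\hat Q(Z_j)-\mathcal P\hat Q(Z_{j-1})\big)+\mathcal P\hat Q(Z_0)-\mathcal P\hat Q(Z_k).$$
The martingale increments and the boundary terms are bounded in $L^{p/2}$, and $1<p/2\le2$. Burkholder's inequality bounds the $L^{p/2}$ norm of the martingale maximum by $O(K^{2/p})$. Summing $p/2$-th moments gives the same bound for the maximum of the boundary terms.

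(d) Summing (5) gives $\alpha H\sum_{k<K}w_k=\sum_{k<K}\zeta_k+O_{L^2}(1)$. By (c), the averages of (6) converge in probability to $\frac{\alpha^2}{\eta}(S[q]-HCH)$. This matrix dominates $\frac{\alpha^2}\eta S[r\circ r]$, because $S[Tq]-HCH$ is an average of covariance matrices. The $L^p$ bound implies Lindeberg's condition, so the martingale central limit theorem applies. ∎

We can now prove the two theorems.

***Proof 3.4 (Theorem 1).*** Let $Y_k=(e_k,e_{k-1})$ and $\tau=\min\{k:\|Y_k\|>c_1\}$, where $c_1$ is a small constant. For small $e\in V$, the $i$-th summand of (1) evaluated at $x+e$ is
$$(u_i^{\mathsf T}e-\sigma\xi_i)u_i+O(\|e\|^2+\sigma^2).\tag{9}$$
Rotating the argument by a phase rotates this summand by the same phase.

We claim that $x_k^*x_{k+1}>0$ for $k<\tau$. Whenever this positivity holds and $Y_{k+1}$ is small, we have
$$\theta_{k+1}-\theta_k=-\arg\big((x+e_k)^*(x+e_{k+1})\big)=-\operatorname{Im}(e_k^*e_{k+1})+O(\|Y_{k+1}\|^3),\tag{10}$$
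because $x^*e_k$ and $x^*e_{k+1}$ are real.

The claim follows by induction from $x_{-1}=x_0$. Indeed, (10) at the previous step gives $\|x_k-x_{k-1}\|\lesssim\|Y_k\|$. By (1) and (9), both $\|x_{k+1}-x_k\|$ and $\|Y_{k+1}\|$ are then $O(\|Y_k\|+\sigma)$. So $x_k^*x_{k+1}$ is close to $1$, and it is real by Lemma 2.

Multiply (1) by $e^{-\mathrm i\theta_k}$ and use (9) and (10). For $k<\tau$ this gives
$$Y_{k+1}=M_kY_k+\sigma B_k+R_k,\qquad\|R_k\|\lesssim\|Y_k\|^2+\sigma^2,$$
with a constant independent of small $c_1$. Define $\tilde Y_0=Y_0$ and
$$\tilde Y_{k+1}=M_k\tilde Y_k+\sigma B_k+R_k1_{k<\tau}.$$
Then $\tilde Y_k=Y_k$ for $k\le\tau$.

The variable $R_j1_{j<\tau}$ is independent of $M_{j+1},M_{j+2},\dots$. Unrolling the recursion and applying Lemma 3(a) gives
$$\|\tilde Y_k\|_{L^p}\lesssim\rho^kd+\sigma+c_1\sum_{j<k}\rho^{k-1-j}\|\tilde Y_j\|_{L^p}.$$
For small $c_1$, induction yields some $\rho_1\in(\rho,1)$ with
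$$\|\tilde Y_k\|_{L^p}\lesssim\rho_1^kd+\sigma .\tag{11}$$
Take $\mathcal E=\{\tau>K\}$. Summing the $p$-th powers of (11) proves both the bound on $\mathbb P(\mathcal E^c)$ and the bound on $\max_k\|e_k\|$.

For $j<\tau$ we have $\|Y_j\|^2\le\|Y_j\|^{p/2}$. Unrolling $\tilde Y_k-\sigma Z_k$ and using (11), we obtain for some $\rho_2\in(\rho_1,1)$
$$\|\tilde Y_k-\sigma Z_k\|_{L^2}\lesssim\rho_2^kd+\sigma^{p/2},\qquad\|\tilde Y_k-\sigma Z_k\|_{L^1}\lesssim\rho_2^kd+\sigma^2.\tag{12}$$

On $\mathcal E$, the cubic remainder in (10) is $O(\|\tilde Y_{k+1}\|^p)$. By (11), (12) and the Cauchy–Schwarz inequality,
$$\mathbb E\Big[1_{\mathcal E}\sum_{k<K}\big|\theta_{k+1}-\theta_k+\sigma^2\operatorname{Im}(z_k^*z_{k+1})\big|\Big]\lesssim d^2+\sigma^2+\sigma^{1+p/2}K .$$
Applying Lemma 3(b) and (c) to $Q(Z_{k+1})=\operatorname{Im}(z_k^*z_{k+1})+\omega$ finishes the proof. ∎

***Proof 3.5 (Theorem 2).*** If $m=N$, then $r=0$ and hence $\omega=0$.

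Let $m\ge N+1$. Formula (4) and Lemmas 1 and 3 make sense for arbitrary unit vectors $u_i$ spanning $V$. By (8), $\omega$ is a rational function of $(U,\xi)$, whose denominator can be chosen nonzero on all such configurations. The manifold $(S^{N-1})^m\times\mathbb R^m$ is connected and analytic. Gaussian data induce an absolutely continuous law on it. So it suffices to exhibit one configuration with $\omega\ne0$.

Take a unit vector $v$ with $x^*v=0$, and let $E=\operatorname{span}_{\mathbb R}\{v,\mathrm iv\}$. Choose $u_1=u_2$ and $u_3$ in $E$, with $u_1$ and $u_3$ neither parallel nor orthogonal. Let $u_4,\dots,u_m$ span the orthogonal complement of $E$ in $V$. Take $\xi=r=(1,-1,0,\dots,0)$.

We may choose $v_1,v_2\in E$. The matrix $T$ is block diagonal, so $q_i=0$ for $i\ge4$, and $q_1=q_2\ge1$. Thus $C$ is supported on $E$, and
$$\omega=\pm\,\eta h(\lambda_2-\lambda_1)\,\frac{2(q_1-q_3)\,u_{11}u_{12}}{mD_{12}} .$$
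The vector $u_1$ is not an eigenvector of $H$. Therefore $\lambda_1\ne\lambda_2$ and $u_{11}u_{12}\ne0$.

Suppose $q_1=q_3$. Then $C=q_3g(H)$ on $E$, which gives $q_3=u_3^{\mathsf T}Cu_3\le g_*q_3$. This contradicts $q_3\ge1$ and $g_*<1$. Hence $\omega\ne0$. ∎

## 4. Effects of block size, momentum and averaging

### 4.1 Angular Velocity in Different Settings.

Let all entries of the $a_i$ and of $\varepsilon$ be independent $N(0,\frac12)+\mathrm iN(0,\frac12)$ variables. Suppose $m/n\to\delta>2$, and put $\phi=2/\delta$.

Let $\lambda,\mu$ be independent Marchenko–Pastur variables with ratio $\phi$. Their density is $\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}/(2\pi\phi\lambda)$ on $[\lambda_-,\lambda_+]$, where $\lambda_\pm=(1\pm\sqrt\phi)^2$. For $s\ge0$ define
$$\Delta_s=\lambda+\mu+s(\lambda-\mu)^2,\qquad\Phi_s=\frac{(\mu-\lambda)\sqrt{\lambda\mu}}{\Delta_s},\qquad\kappa_s=\mathbb E\frac{\lambda\mu}{\Delta_s}\le\frac12 .$$

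**Theorem 3** Fix $\alpha\in(0,2)$. Let $\eta_n,\beta_n$ satisfy (2), with
$$h_n\to h\in(0,2),\qquad \frac{h_n^2\eta_n^2}{4\alpha n}\to s\in[0,\infty).$$
Then
$$\frac{4n^2\omega}{\eta_n}\ \Longrightarrow\ N\!\left(0,\ \frac{h^4\phi(1-\phi)^2\,\mathbb E\Phi_s^2}{(1-h\phi\kappa_s)^2}\right),\qquad \operatorname{tr}C\to\frac{h(1-\phi)}{2-h}\ \text{ in probability.}\tag{13}$$
For a second such parameter sequence, with limit $s'$ and coefficient $\omega'$ on the same data, the convergence is jointly normal with correlation
$$\varrho=\frac{\mathbb E\Phi_s\Phi_{s'}}{\sqrt{\mathbb E\Phi_s^2\;\mathbb E\Phi_{s'}^2}} .$$
In particular, $\mathbb P(\omega\omega'<0)\to\pi^{-1}\arccos\varrho$.

Here $\omega/\eta$ is the rotation coefficient per row used, and $\operatorname{tr}C$ measures the stationary fluctuation around the least-squares solution. The theorem has three consequences.

1. All settings with $\eta=o(\sqrt n)$ have $s=0$. With probability tending to one, any two of them turn in the same direction.
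2. At fixed $h$, the limit of $\operatorname{tr}C$ does not depend on $s$, but the variance in (13) is strictly decreasing in $s$. It has order $s^{-3/2}$ as $s\to\infty$. Indeed, $\lambda-\mu$ has a bounded density that is positive near zero, and $\int t^2(1+st^2)^{-2}dt\asymp s^{-3/2}$.
3. If $s\ne s'$, then $\Phi_s/\Phi_{s'}$ is positive and nonconstant, so the reversal probability lies strictly between $0$ and $1/2$. For $s'=0$ it tends to $1/2$ as $s\to\infty$, because $\mathbb E\Phi_0\Phi_s=O(1/s)$.

***Proof 4.1.*** All estimates below hold in probability, with constants independent of $n$. We use the Marchenko–Pastur and Bai–Yin theorems [15]. They state that, for an $m\times N$ standard real Gaussian matrix $\Xi$ with $N/m\to\phi\in(0,1)$, the spectral distribution of $\Xi^{\mathsf T}\Xi/m$ converges to the law above and its extreme eigenvalues converge to $\lambda_\pm$.

*Step 1: the matrix model.* By unitary invariance, take $x$ to be the first coordinate vector. Then
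$$U=\Lambda\,[\,\mathbf a,\ \Xi_0\,],\qquad\Lambda=\operatorname{diag}\Big(\frac1{\sqrt2\|a_i\|}\Big),\qquad \mathbf a_i=\sqrt2\,|a_{i1}| .$$
Here $\Xi_0$ is an $m\times(2n-2)$ standard real Gaussian matrix, independent of $\mathbf a$. We have $\|\sqrt N\Lambda-I\|=o(1)$. Given the measurement vectors, $\xi\sim N(0,\Lambda^2)$.

Complete $\Xi_0$ to a Gaussian matrix $\Xi$ by an independent first column. By left orthogonal invariance and $\|\mathbf a\|^2/m\to2$, the singular values of $[\mathbf a,\Xi_0]$ are distributed as those of $\Xi$ with its first column scaled by $\sqrt2+o(1)$. So the numbers $\hat\lambda_j=N\lambda_j$ lie in a fixed compact interval $\mathcal I\subset(0,\infty)$, which we take to contain $[\lambda_-,\lambda_+]$.

The matrices $W=(N/m)UU^{\mathsf T}$ and $\tilde W=\Xi\Xi^{\mathsf T}/m$ have bounded norms, and $\|W-\tilde W\|_F=o(\sqrt m)$. The vectors $o_j=Uv_j/\sqrt{m\lambda_j}$ are orthonormal eigenvectors of $W$ with eigenvalues $\hat\lambda_j$. From the definition of $D$,
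$$\Delta^{(n)}(\lambda,\mu):=h_nN\,D(\lambda/N,\mu/N)\to\Delta_s\quad\text{uniformly on }\mathcal I^2 .$$
Also $g(\lambda_j)\to h/2$ uniformly in $j$.

*Step 2: Hadamard products are nearly scalar.* For a continuous function $\Psi$ on $\mathcal I^2$, put
$$\mathcal H[\Psi]=\sum_{j,l}\Psi(\hat\lambda_j,\hat\lambda_l)(o_j\circ o_l)(o_j\circ o_l)^{\mathsf T}.$$
Since $\sum_{j,l}(o_j^{\mathsf T}\operatorname{diag}(\nu)o_l)^2\le\|\nu\|^2$, we have $\|\mathcal H[\Psi]\|\le\sup|\Psi|$. We claim that
$$\big\|\mathcal H[\Psi]-\phi^2(\mathbb E\Psi)I\big\|_F=o(\sqrt m).\tag{14}$$

By polynomial approximation, it suffices to treat $\Psi=\lambda^a\mu^{a'}$ with $a,a'\ge1$. In that case $\mathcal H[\Psi]=W^a\circ W^{a'}$. The inequality $\|P\circ P'\|_F\le\|P\|_F\|P'\|$ allows us to replace $W$ by $\tilde W$.

The law of $\tilde W$ is orthogonally invariant. Concentration on the sphere, polarization and a union bound give
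$$\max_{i,i'}\big|(\tilde W^a)_{ii'}-\delta_{ii'}\,\phi\,\mathbb E\lambda^a\big|\to0 .$$
Hence the diagonal of $\tilde W^a\circ\tilde W^{a'}$ converges uniformly to $\phi^2\mathbb E\Psi$. Its off-diagonal part has squared Frobenius norm $o(1)\|\tilde W^{a'}\|_F^2=o(m)$. This proves (14).

*Step 3: the vector $q$.* Let $\Pi=\sum_jo_jo_j^{\mathsf T}$. Taking $\Psi=1$ in (14) gives $\|\operatorname{diag}\Pi-\phi\mathbf 1\|=o(\sqrt m)$.

Given the measurement vectors, $\sqrt Nr$ is centered Gaussian with covariance $\Gamma$, where $\|\Gamma-(I-\Pi)\|=o(1)$. Set $\psi=N\,r\circ r-\operatorname{diag}\Gamma$. Its conditional covariance $2\,\Gamma\circ\Gamma$ has bounded norm. Therefore
$$\|P\psi\|=o(\sqrt m)\quad\text{whenever $P$ depends only on the $a_i$ and }\|P\|_F=o(\sqrt m).\tag{15}$$
The conditional mean of $\|\psi\|^2$ is $2\sum_i\Gamma_{ii}^2$. Its conditional variance is $O(m)$ by the Gaussian Poincaré inequality. Thus
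$$\|\psi\|^2/m\to2(1-\phi)^2 .\tag{16}$$

Substituting $u_{ij}=\sqrt{m\lambda_j}\,(o_j)_i$ in the formula for $T$ gives
$$T=\mathcal H\big[(h_nm/N)\,\lambda\mu/\Delta^{(n)}\big].$$
By (14), $\|T-\chi I\|_F=o(\sqrt m)$, where $\chi=h\phi\kappa_s<1$. By Lemma 1, $\|T\|\le h/2+o(1)$ and $T\mathbf 1=(h/2)\mathbf 1+o(\sqrt m)$. Using (15), we conclude that, in the Euclidean norm,
$$Nq=\frac{1-\phi}{1-h/2}\,\mathbf 1+\frac{\psi}{1-\chi}+o(\sqrt m).\tag{17}$$

Now $\operatorname{tr}C=\sum_jg(\lambda_j)\,o_j^{\mathsf T}\operatorname{diag}(q)o_j=(h/2+o(1))\sum_i\Pi_{ii}q_i$. Also $\sum_i\Pi_{ii}\psi_i=O(\sqrt m)$. So (17) proves the second limit in (13).

*Step 4: the antisymmetric matrix behind $\omega$.* Define $J$ on $V$ by $v^{\mathsf T}Jv'=\operatorname{Im}v^*v'$. By (4), $N^2\omega/\eta_n=\langle F,J\rangle_F$, where $F=\frac12N^2h_n(CH-HC)$. Its entries are
$$F_{jl}=\frac{h_n^2}{2}\,\Phi^{(n)}(\hat\lambda_j,\hat\lambda_l)\;o_j^{\mathsf T}\operatorname{diag}(Nq)\,o_l,\qquad \Phi^{(n)}=\frac{(\mu-\lambda)\sqrt{\lambda\mu}}{\Delta^{(n)}} .$$
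The constant term of (17) contributes nothing, since $\Phi^{(n)}(\lambda,\lambda)=0$.

Let $F'$ be the matrix for the second parameter sequence. It involves the same vector $\psi$. By (14)–(17),
$$\frac2N\langle F,F'\rangle_F=\frac{h^2h'^2\;\psi^{\mathsf T}\mathcal H[\Phi_s\Phi_{s'}]\psi}{2N(1-\chi)(1-\chi')}+o(1)\ \longrightarrow\ \frac{h^2h'^2\phi(1-\phi)^2\,\mathbb E\Phi_s\Phi_{s'}}{(1-\chi)(1-\chi')} .\tag{18}$$
Lemma 1 also gives $\|C\|\lesssim\|r\|_\infty^2=O(N^{-1}\log n)$. Hence $\|F\|=O(\log n)$, and likewise for $F'$.

*Step 5: randomizing the complex structure.* The matrix $J$ annihilates $x$ and is orthogonal on $x^\perp=\{v:x^*v=0\}$. Let $O$ be an independent Haar orthogonal map of the real space $x^\perp$, extended by $Ox=x$.

By Step 1, $(Ou_i,\xi_i)_i$ has the same law as $(u_i,\xi_i)_i$. This substitution replaces $F$ by $OFO^{\mathsf T}$. Thus $\langle F,J\rangle_F$ has the law of $\langle F,O^{\mathsf T}JO\rangle_F$.

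Condition on $F$ and compress it to $x^\perp$. This changes $\|F\|_F^2$ by $O(\log^2n)$. In a suitable orthonormal basis, the compression is
$$\sum_{a=1}^{n-1}t_a\big(f_{2a-1}f_{2a}^{\mathsf T}-f_{2a}f_{2a-1}^{\mathsf T}\big),\qquad \max_a|t_a|=O(\log n).$$
Therefore
$$\langle F,O^{\mathsf T}JO\rangle_F=2\sum_at_aJ_a,\qquad J_a=(Of_{2a-1})^{\mathsf T}J(Of_{2a}).$$
Changing the sign of $Of_{2a}$ changes only the sign of $J_a$. So, given all the $|J_a|$, the signs are independent and uniform.

Each $J_a$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^{2n-3}$. Hence
$$\mathbb EJ_a^2=\frac1{2n-3},\qquad \mathbb EJ_a^4=O(n^{-2}),\qquad \max_aJ_a^2=O\Big(\frac{\log n}{n}\Big).$$
For $a\neq a'$, conditioning on three of the four vectors gives $\mathbb EJ_a^2J_{a'}^2\le[(2n-3)(2n-5)]^{-1}$. Chebyshev's inequality now yields
$$4\sum_at_a^2J_a^2=\frac2N\|F\|_F^2+o(1),\qquad\max_a|t_aJ_a|\to0 .$$
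The central limit theorem for the signs, together with (18), proves (13).

The same argument applies to every linear combination of $F$ and $F'$. The Cramér–Wold theorem gives the joint limit. The sign formula is the standard orthant probability of a bivariate normal law. ∎

### 4.2 Tail averaging under noise.

We return to fixed data. The least-squares loss is
$$f(z)=\frac1m\sum_i\frac{(|a_i^*z|-\sqrt{y_i})^2}{\|a_i\|^2}.$$
At $\sigma=0$, its Hessian along $V$ at $x$ is $2H\succ0$. By the implicit function theorem, for small $\sigma$ it has a unique minimizer near $x$ in $x+V$, namely
$$\hat x=x+\sigma e_*+O(\sigma^2).$$

We start the average at distance $O(\sigma)$ from the circle. By (11), a burn-in of $O(\log(1/\sigma))$ iterations supplies such a point on the event $\mathcal E$ of Theorem 1. The momentum is then reset.

**Theorem 4** Assume (2), (3), $\omega\ne0$ and $\operatorname{dist}(x_0,x)=O(\sigma)$. Let $\sigma\to0$ and $K\to\infty$ with $\sigma^{1+p/2}K\to0$, where $p$ is as in Theorem 1.

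(a) If $\sigma^2K\to0$, then $\operatorname{dist}(\bar x_K,\hat x)$ has exact order
$$\sigma K^{-1/2}+\sigma^4K^2$$
in probability. For $K\sim t\sigma^{-6/5}$ with $t>0$,
$$\sigma^{-8/5}\operatorname{dist}(\bar x_K,\hat x)\ \Longrightarrow\ \Big\|\frac{G}{\sqrt t}-\frac{\omega^2t^2}{24}\,x\Big\| .$$

(b) In probability,
$$\|\bar x_K\|-\Big|\frac{\sin(\omega\sigma^2K/2)}{\omega\sigma^2K/2}\Big|\to0 .$$
In particular, $\bar x_K\to0$ if $\sigma^2K\to\infty$.

(c) The aligned average satisfies $\operatorname{dist}(\tilde x_K,\hat x)=O_P(\sigma K^{-1/2}+\sigma^2)$.

Thus, among these windows, the smallest error of the plain average has order $\sigma^{8/5}$. Once $K\gg\sigma^{-3/2}$, that average is less accurate than a single iterate. By Theorem 2, this happens for almost all data with $m\ge2n$. The aligned average reaches $O_P(\sigma^2)$ at $K\asymp\sigma^{-2}$, at the cost of one extra inner product per iteration.

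***Proof 4.2.*** The event $\mathcal E$ has probability tending to one. From (11), (12) and the definition of $G_K$,
$$\frac1K\sum_{k<K}\|e_k\|=O_P(\sigma),\qquad\frac1K\sum_{k<K}e_k=\sigma e_*+\frac{\sigma}{\sqrt K}G_K+O_P\Big(\frac\sigma K+\sigma^2\Big).\tag{19}$$

(a) Put $t_K=\sigma^2K$ and $\epsilon=\sigma K^{-1/2}+t_K^2$. Considering $K\le\sigma^{-6/5}$ and $K>\sigma^{-6/5}$ separately shows that $\epsilon\ge\sigma^{8/5}$. Hence $\sigma^2$, $\sigma/K$ and $\sigma t_K$ are all $o(\epsilon)$.

By Theorem 1, $\max_{k\le K}|\theta_k-\theta_0-\omega\sigma^2k|=o_P(t_K)$. Let $\bar\theta$ be the mean of $\theta_0,\dots,\theta_{K-1}$. Their empirical variance is $\omega^2t_K^2/12+o_P(t_K^2)$. Taylor expansion gives
$$\frac1K\sum_{k<K}e^{\mathrm i(\theta_k-\bar\theta)}=1-\frac{\omega^2t_K^2}{24}+o_P(t_K^2).$$
Combining this with (19), we obtain
$$u:=e^{-\mathrm i\bar\theta}\bar x_K-\hat x=\frac\sigma{\sqrt K}G_K-\frac{\omega^2t_K^2}{24}\,x+o_P(\epsilon).$$
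The leading term lies in $V$, so $\operatorname{Im}\hat x^*u=o_P(\epsilon)$. For small $u$,
$$\operatorname{dist}(\hat x+u,\hat x)^2=\|u\|^2+O\big(|\operatorname{Im}\hat x^*u|^2\big).$$
Therefore $\operatorname{dist}(\bar x_K,\hat x)=\|u\|+o_P(\epsilon)$. Lemma 3(d) now gives the upper bound and the limit law.

For the lower bound, pass to any subsequence along which $\sigma K^{-1/2}/\epsilon\to a\in[0,1]$. Along it,
$$\frac{\|u\|}{\epsilon}\Longrightarrow\Big\|aG-(1-a)\frac{\omega^2}{24}x\Big\|.$$
Since $\omega\ne0$, we have $r\ne0$, so $G$ has no atoms. The limit is therefore almost surely positive.

(b) Average the uniform approximation in Theorem 1 and sum the geometric series.

(c) As in (10), the argument of $x_0^*x_k$ is $\theta_k-\theta_0+O(\|e_0\|\|e_k\|)$ modulo $2\pi$. Hence
$$e^{-\mathrm i\theta_0}\tilde x_K=x+\frac1K\sum_{k<K}e_k+O_P(\sigma^2),$$
and (19) gives the result. ∎
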